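\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\st}{\operatorname{st}}
\newcommand{\ft}{\operatorname{ft}}

\title{Two Overlapping Intervals: A Short Proof of 2-Atomicity\\
for Single-Writer Majority-Quorum Registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A replicated store can serve reads in one round-trip if it accepts slightly stale data. Wei, Huang, Cao, and Lu made this precise for their 2AM algorithm, a majority-quorum protocol for single-writer registers in an asynchronous, non-Byzantine system. They proved that it is \emph{2-atomic}: the operations can be ordered, consistently with real time, so that every read returns one of the two latest versions. In this paper we give a shorter proof of that theorem. A read returning version $v$ must overlap the period from the start of write $v$ to the start of write $v+2$. Placing the read anywhere in the overlap, and every write at its start, gives the required order. The proof needs no case analysis, no recursive schedule, and no locality theorem, and it covers pending operations and infinite executions. When the values written to each key are distinct, a variant also recovers the characterization of atomicity violations by old-new inversions.
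\end{abstract}

\section{Introduction}

Distributed storage systems keep several copies of their data, and they pay in latency for keeping the copies consistent. A standard example is the ABD emulation of an atomic single-writer register~\cite{abd}. Its writes take one round-trip to a majority of the replicas. Its reads take two, because a reader stores back the value it has found before returning it. With sufficiently many readers, no fault-tolerant atomic emulation can finish every operation in one round-trip~\cite{dutta}.

Wei, Huang, Cao, and Lu~\cite{whcl} studied what survives when the second round-trip is dropped. They call the resulting protocol 2AM (2-Atomicity Maintenance). Their main theorem states that it emulates 2-atomic, single-writer multi-reader registers. This is the deterministic half of their notion of \emph{almost strong consistency}. The other half is an estimate of how often atomicity fails, which we do not revisit.

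The proof in~\cite{whcl} first reduces to a single register by locality. It then inserts the reads into a schedule one at a time, each at a position that depends on the reads inserted earlier. Finally it checks the schedule by three nested case distinctions, on whether a read is concurrent with a write, which write it reads from, and whether another read precedes it.

In this paper we prove the same theorem without ever comparing two reads. Let every write take effect when it starts. Version $v$ is then one of the two latest versions throughout the window from the start of write $v$ to the start of write $v+2$. A read that returns $v$ cannot finish before this window opens, since the value has not yet been sent. It cannot start after the window closes, since write $v+1$ has by then reached a majority. So the read overlaps the window, and it may take effect at any point of the overlap. All operations are placed on one time axis, so the real-time order is respected automatically, for all keys at once.

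Section~\ref{sec:model} gives the model and the definitions. Section~\ref{sec:main} recalls the algorithm and proves the theorem. Section~\ref{sec:oni}, on which that proof does not depend, identifies the reads that violate atomicity. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Atomicity and 2-Atomicity}\label{sec:model}

\subsection{System Model}

We work in the model of~\cite{whcl}. Any number of clients exchange messages with $n$ replicas. The network may delay, lose, or reorder messages, but does not alter them. Clients and a minority of the replicas may crash. Each key names a register that every client may read and that \emph{one} client, its writer, may write. Executions are \emph{well-formed}: no client invokes an operation while its previous one is unfinished.

We number the steps of the system $1,2,3,\dots$ and use these numbers as times. An operation $o$ is invoked at time $\st(o)$ and responds at time $\ft(o)>\st(o)$. If it never responds, it is \emph{pending} and $\ft(o)=\infty$. We write $o\prec o'$, and say that $o$ \emph{precedes} $o'$, if $\ft(o)<\st(o')$. The initial value of each key is attributed to a fictitious write with start time $-1$ and finish time $0$.

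\subsection{Consistency Conditions}

\begin{definition}\label{def:k}
An execution is \textbf{$k$-atomic} if its completed operations, together with some of its pending writes, can be arranged in a sequence $\pi$, headed by the initial writes, such that
\begin{itemize}
\item {[real-time requirement]} whenever $o\prec o'$, the operation $o$ comes before $o'$ in $\pi$; and
\item {[read-from requirement]} every read returns the value of one of the last $k$ writes on its key that come before it in $\pi$.
\end{itemize}
A $1$-atomic execution is called \textbf{atomic}.
\end{definition}

For executions without pending operations, the cases $k=1,2$ are Definitions~1 and~2 of~\cite{whcl}. Pending operations are treated as is usual for linearizability~\cite{hw}.

\section{Establishing 2-Atomicity}\label{sec:main}

\subsection{The 2AM Algorithm}

For every key, each replica stores a value and a version number. Initially these are the initial value and $0$. A \emph{majority} is a set of more than $n/2$ replicas. The algorithm~\cite[Algorithm~1]{whcl} has three rules.

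\begin{itemize}
\item \textsl{Write.} In its $i$-th write on a key, the writer sends the new value with version $i$ to all replicas. It returns once a majority has acknowledged this update.
\item \textsl{Read.} The reader queries all replicas. Once a majority has answered this query, it returns the value with the largest version among the answers.
\item \textsl{Replica.} On an update, a replica adopts the received pair if its version exceeds the stored one, and then acknowledges in either case. On a query, it answers with the stored pair. Each message is handled in one step.
\end{itemize}

Each operation thus takes one round-trip. An operation of a client that does not crash terminates provided that its messages to and from some surviving majority are delivered. The safety theorem below needs no delivery assumption.

\subsection{Correctness Proof}

When a key is understood, $w_i$ denotes its write of version $i$, and $w_0$ its initial write. If $w_i$ is never invoked, we set $\st(w_i)=\ft(w_i)=\infty$. Since the key has a single writer, each $w_i$ finishes before $w_{i+1}$ can start.

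\begin{theorem}[{\cite[Theorem~1]{whcl}}]\label{thm:main}
The 2AM algorithm emulates 2-atomic, single-writer multi-reader registers. That is, in the model of Section~\ref{sec:model}, each of its well-formed executions is 2-atomic.
\end{theorem}

\begin{proof}
Let $r$ be a completed read, and let $v$ be the version it returns. Replicas hold only initial pairs and pairs sent by the writer, so $r$ returns the value of $w_v$. Moreover,
\begin{equation}\label{eq:overlap}
\st(w_v)<\ft(r)
\qquad\text{and}\qquad
\st(r)<\ft(w_{v+1})\le\st(w_{v+2}).
\end{equation}
The first inequality holds because a pair is sent before it is received, and the last because there is a single writer. For the middle one, suppose that $w_{v+1}$ finished before $r$ started. The majority that acknowledged $w_{v+1}$ and the majority that answered $r$ share a replica. Its version was at least $v+1$ when it acknowledged, and stored versions never decrease. Its later answer to $r$ therefore carried a version above $v$, a contradiction.

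By~\eqref{eq:overlap}, each of the nonempty real intervals
\[
\bigl(\st(r),\,\ft(r)\bigr)
\qquad\text{and}\qquad
\bigl(\st(w_v),\,\st(w_{v+2})\bigr)
\]
begins before the other ends, so they have a common point $t(r)$. Choose such a point for every completed read, and put $t(w)=\st(w)$ for every write. Let $\pi$ list these operations, over all keys, in increasing order of $t$, with ties broken arbitrarily. (This is a sequence even for an infinite execution, since $t(o)\ge\st(o)$ and only finitely many operations are invoked by any given time.)

If $o\prec o'$, then $t(o)\le\ft(o)<\st(o')\le t(o')$, which is the real-time requirement. A read $r$ of version $v$ comes after $w_v$ and before every $w_i$ with $i\ge v+2$. So $w_{v+1}$ is the only write on its key that can lie between $w_v$ and $r$, which is the read-from requirement for $k=2$.
\end{proof}

\section{Characterizing the Atomicity Violations}\label{sec:oni}

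The proof in~\cite{whcl} has a by-product on which the probabilistic analysis there relies: atomicity fails only through old-new inversions. In this section we recover it by moving the points of the writes. We assume that the values written to a key, including the initial one, are distinct, so that a read identifies the write it reads from. Tagging values with their versions achieves this.

\begin{definition}
A completed read $r$ of version $v$ is \textbf{inverted} if some read $r'$ of version $v+1$ on the same key precedes it.
\end{definition}

For such a pair, \eqref{eq:overlap} applied to $r'$ and to $r$ gives
\[
\st(w_{v+1})<\ft(r')<\st(r)<\ft(w_{v+1}).
\]
The reads $r,r'$ and the writes $w_v,w_{v+1}$ thus form exactly the old-new inversion of~\cite[Definition~3]{whcl}. Given a sequence $\pi$, call a read \emph{stale} if it does not read from the last write on its key before it in $\pi$.

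\begin{theorem}\label{thm:oni}
Consider a well-formed execution of the 2AM algorithm in which the values written to each key are distinct. An inverted read is stale in every sequence that witnesses 2-atomicity, and there is such a sequence in which no other read is stale. In particular, the execution is atomic if and only if it has no inverted read.
\end{theorem}

\begin{proof}
Let $r$ be an inverted read of version $v$, with $r'$ as in the definition. Every witnessing sequence contains $w_v,w_{v+1},r',r$ in this order, so $r$ is stale.

For the second claim, treat each key as follows. Let $f_i$ be the earliest finish time of an operation of version $i$, whether it is $w_i$ or a read, and put $t(w_i)=f_i-\frac12$. If no such operation finishes, put $f_i=t(w_i)=\infty$ and leave $w_i$ out, as it is pending or never invoked. Otherwise \eqref{eq:overlap} gives $\st(w_i)<f_i\le\ft(w_i)$. Since times are integers, $\st(w_i)<t(w_i)<\ft(w_i)$. The retained writes therefore stay in version order.

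Now let $r$ be a completed read of version $v$. Then $t(w_v)<f_v\le\ft(r)$.
\begin{itemize}
\item If $r$ is not inverted, no read of version $v+1$ precedes it, and by~\eqref{eq:overlap} neither does $w_{v+1}$. Hence $\st(r)<t(w_{v+1})$, and we can choose $t(r)$ in both $(\st(r),\ft(r))$ and $(t(w_v),t(w_{v+1}))$.
\item If $r$ is inverted, then $t(w_{v+1})<\st(r)<\st(w_{v+2})\le t(w_{v+2})$, and we choose $t(r)=\st(r)$.
\end{itemize}
Every point lies in the interval of its operation, so sorting by $t$ meets the real-time requirement as before. A non-inverted read returns the last version before it, and an inverted read the second last.
\end{proof}

Inversions do occur when $n\ge3$. Let the update of $w_1$ reach one replica and be delayed at all the others. A read answered by a majority containing that replica returns version $1$. A later read answered by a majority avoiding it returns version $0$. So for $n\ge3$ the constant $2$ in Theorem~\ref{thm:main} cannot be lowered.

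\section{Related Work}\label{sec:related}

The relevant work falls into three groups: bounded staleness, regular registers, and linearization points.

\emph{Bounded staleness.}
The notion of $k$-atomicity is due to Aiyer, Alvisi, and Bazzi~\cite{aab}. The closest work to ours is~\cite{whcl}, which contains the algorithm, Theorem~\ref{thm:main}, and the link between inversions and violations. Its proof is the only earlier proof of Theorem~\ref{thm:main} that we have seen. A journal paper~\cite{whl} continues that work; we have not consulted its text.

Our contribution is the overlap argument, which replaces the locality step, the recursive schedule, and the case analysis. It is elementary and may have been noticed before, but we know of no written account of it.

\emph{Regular registers.}
The two strict inequalities in~\eqref{eq:overlap} say that the register is \emph{regular} in the sense of Lamport~\cite{lamport}. That majority voting without write-back is regular is textbook material~\cite{cgr}, and our first paragraph of proof is the usual quorum argument. The same two facts appear, for example, as the first two claims in an atomicity proof of Most\'efaoui and Raynal~\cite{mr}. The last sentence of Theorem~\ref{thm:oni} is an instance of Lamport's criterion that a regular single-writer register without inversions is atomic~\cite{lamport}.

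Once \eqref{eq:overlap} is established, the proof of Theorem~\ref{thm:main} makes no further use of the protocol. It therefore shows that \emph{every regular single-writer register is 2-atomic}. The authors of~\cite{whcl} anticipated this connection: commented-out lines in their arXiv source state, without proof, that the two conditions are equivalent for a single writer. The converse implication fails, however. An execution in which $w_1$ completes and a later read returns the distinct value of $w_0$ is 2-atomic but not regular.

\emph{Linearization points.}
Ordering operations by points chosen inside their intervals is the standard way to prove linearizability~\cite{hw}. The write points in Theorem~\ref{thm:oni} come from a normalization used by Golab, Hurwitz, and Li~\cite{ghl} in verifying $k$-atomicity. They shorten each write so that it ends before any read of its value ends.

\section{Conclusion}\label{sec:conclusion}

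The 2-atomicity of the 2AM algorithm follows from two intersections. The majority answering a read meets the majority of every completed write. Consequently, the interval of the read meets the window in which its version is one of the latest two. The constant $2$ arises because a single writer has at most one unfinished write. This step is not available with several writers on one key, and we make no claim for that setting.

\end{document}
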